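\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\vb}{v_{\mathrm b}}
\newcommand{\vw}{v_{\mathrm w}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Rates for Learning Preferences\\ from a Limited Number of Raters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward models are trained on data collected in two stages: $m$ raters are recruited, and each labels $n$ comparisons. Barreto et al.\ (2025) gave a probably approximately correct (PAC) bound for this setting in terms of the log-size $g$ of the model class and the variances $\vb$ and $\vw$ of the loss between and within raters. We replace their bound with the minimax rate. For $m\ge g$ the optimal excess loss is of order
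\[
\min\Big\{\frac gm,\sqrt{\frac{g\vb}{m}}\Big\}+\min\Big\{\frac{g}{mn},\sqrt{\frac{g\vw}{mn}}\Big\}.
\]
This can be as small as the square of the best rate given by earlier methods. It is attained by an average of two models, chosen without knowledge of the variances. We also determine the rate for $m<g$, where the previous bound is vacuous. Our lower bounds apply to all learners, under a mild condition on the size of the class. Finally, we show that an intraclass correlation $\rho$ inflates the error by a factor of $1+n\sqrt\rho$ in the worst case, up to a logarithm. This exceeds the factor $1+(n-1)\rho$ familiar from survey sampling.
\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback relies on a reward model fitted to pairwise comparisons~\citep{christiano}. The comparisons come from a limited pool of raters, but the model must serve users outside that pool. Since examples labelled by one person are dependent, the size of the dataset alone does not determine how well this can be done.

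\citet{barreto} formalised the problem and proved a PAC bound for empirical risk minimisation (ERM). Their bound contains a term $g/m$, where $g$ measures the complexity of the model class and $m$ is the number of raters. This term persists however similar the raters are and however many examples $n$ each provides. The total number of examples enters only through the slow rate $\sqrt{g/(mn)}$.

Consider, for instance, a population in which every model has nearly the same expected loss on every person. Suppose that $m=100g$ and $n=100$, and ignore constants. Both terms above equal $10^{-2}$. Robust mean estimation removes the first term but keeps the second. Model aggregation removes the second but keeps the first. Either way the guarantee stays at $10^{-2}$. We will see that the optimal error is $10^{-4}$.

In this paper we find the minimax excess loss as a function of the quantities in the bound of \citet{barreto}. When $m\ge g$, each stage of sampling contributes the smaller of a fast rate and a variance-dependent rate. When $m<g$, learning is still possible if the raters are similar enough, but the error can grow exponentially in $g/m$. The resulting formulas describe how many raters and how many labels a given accuracy requires.

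The obstacle to a fast rate is that aggregation depends on how much two models disagree. This disagreement may be concentrated on a fraction $g/m$ of the users, none of whom was sampled, so it cannot be estimated accurately enough. Our estimator uses only the disagreement that is visible in the sample. We show that this quantity both controls the noise and certifies a gain from averaging.

\section{Background}
\label{sec:background}

We follow the setting of \citet{barreto}. A distribution $\D$ generates a user $H$, a comparison $K$ (a context and two responses), and a preference $Z\in\{0,1\}$. The dataset consists of $m$ independent raters $h_i\sim\D_H$, each with $n$ independent examples from the law of $(K,Z)$ given $H=h_i$. This conditional law is arbitrary. A classifier maps $(h,k)$ to a probability that $Z=1$, and $\C$ is a set of classifiers. We may let $K$ carry a fresh adaptation set from the same user, so adaptive reward models are included.

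\paragraph{The Bradley-Terry loss.} A reward function induces a classifier by passing the difference of two rewards through a sigmoid~\citep{bradley}. Predictions are scored with the capped and normalised log loss
\[
\ell(u,z)=\frac{\min\{-\ln u_z,\Lambda\}}{\Lambda}\in[0,1],\qquad u_1=u,\quad u_0=1-u,
\]
where $\Lambda\ge2$. \citet{barreto} take the cap large enough to have no effect. We make this explicit by assuming that the classifiers in $\C$ take values in $[e^{-\Lambda},1-e^{-\Lambda}]$. For any classifier $f$ we write
\[
\ell_f=\ell(f(H,K),Z),\qquad L_\D(f)=\E\ell_f,\qquad \Ex(f)=L_\D(f)-\inf_{c\in\C}L_\D(c).
\]
We do not assume that any member of $\C$ describes the preferences correctly.

\paragraph{The previous bound.} Fix $\alpha\ge0$ and $\delta\in(0,1]$. Let $\C_\alpha\subseteq\C$ be a finite set such that the loss of each $c\in\C$ is uniformly within $\alpha$ of the loss of some member of $\C_\alpha$. Define
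\[
g=\ln\frac{2|\C_\alpha|}{\delta},\qquad \tau=\frac gm,\qquad
\vw=\sup_{c\in\C}\E[\V(\ell_c|H)],\qquad \vb=\sup_{c\in\C}\V(\E[\ell_c|H]),
\]
where $\V$ denotes variance. Up to constants, Proposition~2 of \citet{barreto} says that with probability at least $1-\delta$ ERM has excess loss at most\footnote{Their statement evaluates both variances at the classifier of largest total variance. Their proof uses the supremum over $c$ of $\E[\V(\ell_c|H)]/n+\V(\E[\ell_c|H])$, which is within a factor of two of $\vw/n+\vb$. We follow the proof.}
\begin{equation}
\label{eq:old}
\alpha+\tau+\sqrt{\tau\vb}+\sqrt{\tau\vw/n}.
\end{equation}
Their bound exceeds one when $m<g$.

\section{Minimax rates for reward-model personalisation}
\label{sec:rates}

We need one further quantity. For $c,c'\in\C$, let $d(c,c')=\E(\ell_c-\ell_{c'})^2$ be their \emph{disagreement}, and put
\[
\rho=\sup_{c,c'\in\C}\frac{\V(\E[\ell_c-\ell_{c'}|H])}{d(c,c')},
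\]
with $0/0=0$. This is at most the largest intraclass correlation of a difference of losses. In particular $\rho\le1$, so introducing it adds no assumption. Throughout, $C$ denotes a universal constant and $\kappa=e^{16\tau}-1$.

\paragraph{The main bound.} Section~\ref{sec:method} defines a classifier $\hat c$ that is the average of two members of $\C_\alpha$. It is computed from the data, $\C_\alpha$ and $\delta$ alone.

\begin{proposition}
\label{prop:main}
For all $m,n\ge1$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\Ex(\hat c)\le\alpha+C\left[\min\big\{\kappa\sqrt\rho,\sqrt{\kappa\vb}\big\}+\min\Big\{\frac\kappa n,\sqrt{\frac{\kappa\vw}{n}}\Big\}\right].
\end{equation}
If $m\ge g$, the same bound holds with $\tau=g/m$ in place of $\kappa$.
\end{proposition}

All proofs are deferred to Appendix~\ref{app:proofs}. Table~\ref{tab:rates} compares~\eqref{eq:main} with~\eqref{eq:old} and with the bounds obtained by applying known methods for independent data at the level of raters. Up to constants, our bound is never larger than any of them. It can be much smaller than all of them at once, as the last column shows.

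\begin{table}[ht]
\centering
\caption{Excess loss for $m\ge g$, omitting constants and $\alpha$. The last column takes $n=1/\tau$, $\vw$ constant, and $\vb\le\tau^3$.}
\label{tab:rates}
\vspace{2mm}
\begin{tabular}{llc}
\toprule
Method & Bound & Example\\
\midrule
ERM~\citep{barreto} & $\tau+\sqrt{\tau\vb}+\sqrt{\tau\vw/n}$ & $\tau$\\
ERM under Bernstein conditions~\citep{hu} & $\tau+\tau/n$ & $\tau$\\
Median of means~\citep{devroye} & $\sqrt{\tau\vb}+\sqrt{\tau\vw/n}$ & $\tau$\\
Aggregation~\citep{audibert,lecue,kanade} & $\tau$ & $\tau$\\
Proposition~\ref{prop:main} & $\min\{\tau\sqrt\rho,\sqrt{\tau\vb}\}+\min\{\tau/n,\sqrt{\tau\vw/n}\}$ & $\tau^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Collecting data.} Suppose that $m\ge g$. By Proposition~\ref{prop:main}, an excess loss of $\alpha+\eps$ is guaranteed once
\[
m\ge Cg\min\Big\{\frac{\sqrt\rho}{\eps},\frac{\vb}{\eps^2}\Big\}
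\qquad\text{and}\qquad
mn\ge Cg\min\Big\{\frac1\eps,\frac{\vw}{\eps^2}\Big\}.
\]
In contrast, \eqref{eq:old} asks for $g/\eps+g\vb/\eps^2$ raters and $g\vw/\eps^2$ labels, up to constants.

For a fixed budget of labels, \citet{barreto} observed that their bound favours $n=1$. Our bound is at most $\alpha+C(1+n\sqrt\rho)\,g/(mn)$, so each rater can label about $1/\sqrt\rho$ examples at the cost of a constant factor. The design effect $1+(n-1)\rho$ for estimating a single mean~\citep{kish} would suggest that $1/\rho$ examples are harmless. This is false for learning: Proposition~\ref{prop:extra} in Appendix~\ref{app:extra} shows that the factor $\sqrt\rho$ cannot be improved by more than a logarithm.

\paragraph{Few raters.} Proposition~\ref{prop:main} remains informative for $m<g$ if $\vb$ is small and $n$ is large. In this range a second classifier $\check c\in\C_\alpha$, also defined in Section~\ref{sec:method}, can do better.

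\begin{proposition}
\label{prop:few}
If $\frac12\ln(2/\delta)\le m\le g$, then with probability at least $1-\delta$,
\[
\Ex(\check c)\le\alpha+C\left[\sqrt{\kappa\vb}+\min\Big\{\frac\tau n,\sqrt{\frac{\kappa\vw}{n}}\Big\}+\sqrt{\frac{\tau\vw}{n}}\,\right].
\]
\end{proposition}

\paragraph{Optimality.} Together the two bounds give the minimax rate for all $m$ and $n$. For $\lambda>0$, write $\kappa_\lambda=e^\lambda-1$ and define $\Psi(\lambda)=\min\{1,\Psi_1+\Psi_2+\Psi_3\}$, where
\begin{equation}
\label{eq:psi}
\Psi_1=\min\big\{\lambda,\sqrt{\kappa_\lambda\vb}\big\},\quad
\Psi_2=\min\Big\{\frac\lambda n,\sqrt{\frac{\kappa_\lambda\vw}{n}}\Big\},\quad
\Psi_3=\min\Big\{\frac{\kappa_\lambda}{n},\sqrt{\frac{\lambda\vw}{n}}\Big\}.
\end{equation}

\begin{proposition}
\label{prop:minimax}
Fix $m,n\ge1$ and $N\ge2$, and regard $\vw,\vb\in[0,1]$ as given upper bounds on the two variances.
\begin{enumerate}
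\item[(i)] Let $\C=\C_\alpha$ have $N$ elements and let $\delta\ge2e^{-2m}$. One of $\hat c$ and $\check c$, determined by $m,n,g$ and $\vw$, has excess loss at most $C\,\Psi(16g/m)$ with probability at least $1-\delta$.
\item[(ii)] Let $\eps=\Psi\big(\frac{\ln N}{16m}\big)/(264\Lambda)$, and suppose that $N\ge\eps^{-8}$. There is a class of $N$ classifiers with the following property. For every learner, possibly randomised and free to output any classifier, some $\D$ that satisfies the variance bounds makes the excess loss larger than $\eps$ with probability greater than $1/2$.
\end{enumerate}
\end{proposition}

For fixed $\Lambda$ and $1/N\le\delta\le1/2$, the two parts agree up to constant factors in the error and in the argument of $\Psi$. When $m\ge g$ they agree up to a constant factor in the error, and $\Psi$ reduces to the formula in the abstract. The condition on $N$ only asks that the log-size of the class be at least $8\ln(1/\eps)$.

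The formula has a consequence that is not visible in~\eqref{eq:old}. Take $\vb=0$ and $\vw$ constant, so that each classifier has the same expected loss on every user. One might expect only the total $mn$ to matter. In fact the optimal rate is $g/(mn)$ when $m\ge g$, and it deteriorates to $\sqrt{g/(mn)}$ once $m$ falls below a constant multiple of $g/\ln n$. Even in this case a fast rate requires many raters.

\section{Midpoint reward models}
\label{sec:method}

We now define the estimators. By the median of $J$ numbers we mean the $\lceil J/2\rceil$-th smallest.

\paragraph{Comparing two classifiers.} Set
\[
J=\min\{m,\lceil8g\rceil\},\qquad s=\lfloor m/J\rfloor,\qquad p=\frac{e^{-8g/J}}{80},\qquad a=\frac p{15}.
\]
Form $J$ disjoint groups of $s$ raters and discard the remaining raters. For $c,c'\in\C_\alpha$, let $A_i$ and $B_i$ be the averages of $\ell_c-\ell_{c'}$ and $(\ell_c-\ell_{c'})^2$ over the $sn$ examples in group $i$. Let $\hat\Delta(c,c')$ be the median of the $A_i$. Let $W(c,c')$ be $a$ times the $\lceil3J/4\rceil$-th smallest of the $B_i$.

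\paragraph{Training.} Choose a pair $(\hat c_1,\hat c_2)\in\C_\alpha^2$ that minimises
\begin{equation}
\label{eq:gamma}
\Gamma(c_1,c_2)=\max_{c\in\C_\alpha}\ \frac12\sum_{j=1}^2\big[\hat\Delta(c_j,c)+W(c_j,c)\big]-3W(c_1,c_2),
\end{equation}
and output $\hat c=(\hat c_1+\hat c_2)/2$. The first part of~\eqref{eq:gamma} is a pessimistic estimate of the average excess loss of the two classifiers. The second part is a credit for their disagreement.

For the second estimator, let $L_i(c)$ and $V_i(c)$ be the mean and the unbiased sample variance of $\ell_c$ on the examples of rater $i$, with $V_i(c)=0$ if $n=1$. With $p_1=e^{-2\tau}/12$, let $\check c\in\C_\alpha$ minimise the median over raters of
\[
\tilde L_i(c)=L_i(c)+\sqrt{2V_i(c)\ln(2/p_1)/n}.
\]

\paragraph{Why it works.} Averaging two classifiers lowers their mean loss by at least $d(c,c')/5$. We show that $3W(c,c')$ does not exceed this gain, and that the error of $\hat\Delta(c,c')$ is at most $W(c,c')$ plus the rate in~\eqref{eq:main}. The statistic $W$ may greatly underestimate the disagreement. This is harmless, because disagreement on unsampled users adds no noise to the sample. It can only shift the expected difference of losses, and that shift is controlled by $\vb$ and $\rho$.

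\paragraph{Averaging rewards.} The classifier $\hat c$ averages probabilities. To obtain a reward function one can average the two rewards instead. On the allowed range of predictions, the logistic loss is $1$-Lipschitz and $(e^{-\Lambda}/2)$-strongly convex in the reward difference. The gain is then at least $\mu\,d(c,c')$ with $\mu=\Lambda e^{-\Lambda}/16$. With $a=\mu p/3$, our proof gives~\eqref{eq:main} with $C/\mu$ in place of $C$. For the reward-feature models of \citet{barreto}, the output is again such a model, with twice as many features.

\paragraph{Why not empirical risk minimisation?} No rule that outputs a member of $\C$ can attain~\eqref{eq:main}. Such rules incur an error of order $\sqrt{\tau\vw/n}$ even when there is a single user (Proposition~\ref{prop:extra}). This phenomenon is well known in aggregation theory~\citep{juditsky}.

\paragraph{Limitations.} Our constants are much larger than those of \citet{barreto}, so the improvement concerns rates. The estimators search over a cover that is fixed in advance, which is impractical for large networks. For $m<g$, the choice between them requires a bound on $\vw$. The lower bounds are worst-case over classes, and they do not address $\delta$ much smaller than $1/N$. A logarithmic gap remains in the dependence on $\rho$.

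\section{Related work}

We separate work on two-stage sampling from work on optimal estimators for independent data.

Two-stage sampling has long been studied in learning to learn~\citep{baxter,maurer16,aliakbarpour}. \citet{dwork} characterise the number of domains needed to keep the error below a threshold on most domains, which is a different objective from ours. Besides \citet{barreto}, the closest results concern unseen clients in federated learning. \citet{hu} obtain the rate $O(1/(mn)+1/m)$ under Bernstein conditions, and \citet{wang} give information-theoretic bounds. \citet{chakraborty} study regression with a regression function common to all clients, and scale the term in $m$ by a divergence between their input distributions. We need neither a Bernstein condition nor a correct model.

For independent data, the fast rate of aggregation is attained with high probability by the star algorithm~\citep{audibert}, $Q$-aggregation~\citep{lecue} and the midpoint estimator~\citep{kanade}. Our first estimator is closest to the procedure of \citet{mendelson}, which builds on \citet{lugosi}. From that work we take the combination of median-of-means comparisons, order statistics of distances, and midpoints. The new ingredients are the two-stage confidence bound in terms of observed disagreement (Lemma~\ref{lem:estimates}) and the criterion~\eqref{eq:gamma}, which needs no target accuracy. Our second estimator applies the sample variance penalisation of \citet{maurer09} to each rater. The use of Bessel's inequality in our lower bounds is borrowed from the theory of statistical queries~\citep{blum}.

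\section{Conclusion}

We have determined the minimax excess loss for learning preferences from $m$ raters with $n$ examples each, in terms of the size of the class and the variances between and within raters. With enough raters, each stage of sampling contributes the better of two rates, and an average of two models attains both contributions at once. With fewer raters, the rate follows the exponential law~\eqref{eq:psi}. Two questions remain open: whether these rates can be attained efficiently for structured classes, and what the exact logarithmic dependence on $\rho$ is.

\appendix

\section{Proofs and additional theoretical results}
\label{app:proofs}

Write $\Delta(c,c')=L_\D(c)-L_\D(c')$. Let $c^\circ$ minimise $L_\D$ over $\C_\alpha$, so that $\Ex(c^\circ)\le\alpha$. We will repeatedly use the following consequence of the union bound. If $J$ independent events each have probability at most $q\le1$, then at least $\beta J$ of them occur with probability at most $2^Jq^{\beta J}$.

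\subsection{Proofs of the upper bounds}

We first quantify the gain from averaging.

\begin{lemma}
\label{lem:curvature}
For all $c,c'\in\C$, we have $L_\D\big(\frac{c+c'}2\big)\le\frac12\big(L_\D(c)+L_\D(c')\big)-\frac15d(c,c')$.
\end{lemma}

\begin{proof}
Let $\xi=\ell_c-\ell_{c'}\in[-1,1]$. The cap is inactive for $c$, $c'$ and their average, so
\[
\ell_{(c+c')/2}=\tfrac12(\ell_c+\ell_{c'})-\Lambda^{-1}\ln\cosh(\Lambda\xi/2).
\]
The function $y\mapsto\ln\cosh\sqrt y$ is concave and vanishes at zero. Hence $\ln\cosh(\Lambda\xi/2)\ge\xi^2\ln\cosh(\Lambda/2)$. Since $\ln\cosh$ is convex and $\Lambda\ge2$, we also have $\Lambda^{-1}\ln\cosh(\Lambda/2)\ge\frac12\ln\cosh1>\frac15$. Taking expectations completes the proof.
\end{proof}

The next lemma contains all the probabilistic work. Define $\nu=1/(sp^2)$ and
\[
\eps_0=17\min\big\{\nu\sqrt\rho,\sqrt{\nu\vb}\big\}+30\min\big\{\nu/n,\sqrt{\nu\vw/n}\big\}.
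\]

\begin{lemma}
\label{lem:estimates}
With probability at least $1-\delta$, all $c,c'\in\C_\alpha$ satisfy
\begin{equation}
\label{eq:event}
|\hat\Delta(c,c')-\Delta(c,c')|\le\eps_0+W(c,c')\qquad\text{and}\qquad 3W(c,c')\le d(c,c')/5.
\end{equation}
\end{lemma}

\begin{proof}
Fix a pair and a group, and drop them from the notation. Let $\xi=\ell_c-\ell_{c'}$ and $\sigma^2=\V(\E[\xi|H])$. Then $\sigma^2\le\min\{4\vb,\rho d\}$ and $\E[\V(\xi|H)]\le4\vw$. Let $\bar\mu$ be the average of $\E[\xi|H=h]$ over the $s$ raters $h$ in the group. We claim that each of the following fails with probability at most $p$:
\begin{align}
B&\le d/p, \label{e1}\\
|\bar\mu-\Delta|^2&\le\sigma^2/(sp)=\nu p\sigma^2, \label{e2}\\
|A-\bar\mu|^2&\le4\vw/(snp)\le4\nu\vw/n, \label{e3}\\
|A-\bar\mu|&\le aB/2+30\nu/n, \label{e4}\\
d&\le2B+2\nu. \label{e5}
\end{align}
The first three follow from Markov's inequality, because $\E B=d$, $\E(\bar\mu-\Delta)^2=\sigma^2/s$, and $\E(A-\bar\mu)^2=\E[\V(\xi|H)]/(sn)$.

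For~\eqref{e4}, condition on the raters, so that the $sn$ examples are independent. We use the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$, as in \citet{cesa}. For $\eta=\pm a/2$ it gives
\[
\E[e^{\eta\xi-\eta^2\xi^2}|H]\le1+\eta\E[\xi|H]\le e^{\eta\E[\xi|H]}.
\]
Thus $\E\exp\{sn[\eta(A-\bar\mu)-\eta^2B]\}\le1$. Markov's inequality for both signs shows that, with probability at least $1-p$,
\[
|A-\bar\mu|\le\frac{aB}2+\frac{2\ln(2/p)}{asn}.
\]
Now use $\ln(2/p)\le1/p$ and $a=p/15$.

For~\eqref{e5}, note that $sB$ is a sum of $s$ independent variables in $[0,1]$, one per rater, each with mean $d$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{sd/2-sB}\le1$. So $d\le2B+2\ln(1/p)/s\le2B+2\nu$ with probability at least $1-p$.

Call the group \emph{good} if \eqref{e1}--\eqref{e5} all hold. In a good group, \eqref{e2} gives $|\bar\mu-\Delta|\le2\sqrt{\nu\vb}$. Combining \eqref{e2} with \eqref{e5}, and then using the inequality of arithmetic and geometric means, also gives
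\[
|\bar\mu-\Delta|\le\sqrt{2\rho\nu pB}+\nu\sqrt{2\rho p}
\le\frac{aB}2+\frac{\rho\nu p}{a}+2\nu\sqrt\rho
\le\frac{aB}2+17\nu\sqrt\rho.
\]
Together with \eqref{e3} and \eqref{e4}, this shows that every good group satisfies
\begin{equation}
\label{eq:good}
|A-\Delta|\le\eps_0+aB.
\end{equation}

The groups are independent. The probability that at least $J/4$ of them are not good is at most $2^J(5p)^{J/4}=e^{-2g}\le\delta/|\C_\alpha|^2$. So, with probability at least $1-\delta$, every pair has more than $3J/4$ good groups. Assume this from now on.

By \eqref{e1}, at least $\lceil3J/4\rceil$ groups have $B_i\le d/p$. Hence $W\le ad/p=d/15$. By the definition of $W$, at least $3J/4$ groups have $aB_i\le W$, and more than $J/2$ of these are good. By~\eqref{eq:good}, more than half of the $A_i$ lie within $\eps_0+W$ of $\Delta$, and so does their median.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
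Assume~\eqref{eq:event}. We first exhibit a pair for which $\Gamma\le\eps_0$. Let $x(c)=\Delta(c,c^\circ)\ge0$, and let $(c_1,c_2)$ maximise
\[
4W(c,c')-x(c)-x(c')
\]
over $\C_\alpha^2$. Call the maximum $\Phi$. The pair $(c^\circ,c^\circ)$ shows that $\Phi\ge0$. For $j\in\{1,2\}$ and any $c\in\C_\alpha$, maximality gives $2W(c_j,c)\le(\Phi+x(c_j)+x(c))/2$. Therefore
\[
\hat\Delta(c_j,c)+W(c_j,c)\le\eps_0+x(c_j)-x(c)+2W(c_j,c)\le\eps_0+\tfrac32x(c_j)+\tfrac12\Phi.
\]
The average of the right-hand side over $j$ is at most $\eps_0+\frac34(x(c_1)+x(c_2)+\Phi)$, which equals $\eps_0+3W(c_1,c_2)$. Hence $\Gamma(\hat c_1,\hat c_2)\le\Gamma(c_1,c_2)\le\eps_0$.

Lemma~\ref{lem:curvature} and~\eqref{eq:event} now give
\begin{align*}
L_\D(\hat c)-L_\D(c^\circ)
&\le\frac12\sum_{j=1}^2\Delta(\hat c_j,c^\circ)-\frac15d(\hat c_1,\hat c_2)\\
&\le\eps_0+\frac12\sum_{j=1}^2\big[\hat\Delta(\hat c_j,c^\circ)+W(\hat c_j,c^\circ)\big]-3W(\hat c_1,\hat c_2)\\
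&\le\eps_0+\Gamma(\hat c_1,\hat c_2)\le2\eps_0.
\end{align*}

It remains to check that $\nu\le C\kappa$. If $m\ge\lceil8g\rceil$, then $8g\le J\le10g$, because $g\ge\ln2$. So $p\ge1/(80e)$ and $s\ge m/(2J)\ge1/(20\tau)$, which gives $\nu\le C\tau\le C\kappa$. Otherwise $J=m$, $s=1$ and $\tau>1/8$, which gives $\nu=6400e^{16\tau}\le12800\kappa$. The last sentence of the proposition holds because $\kappa\le e^{16}\tau$ for $\tau\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
We use Theorem~4 of \citet{maurer09}. It states that, for $n\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $V$, with probability at least $1-q$ the expectation exceeds the sample mean by at most
\[
\sqrt{2V\ln(2/q)/n}+7\ln(2/q)/(3(n-1)).
\]
Applied conditionally on rater $i$, it gives $\tilde L_i(c)\ge\E[\ell_c|H=h_i]-5\ln(2/p_1)/n$ with probability at least $1-p_1$. This inequality is trivial for $n=1$. We also apply Chebyshev's inequality to $\E[\ell_c|H=h_i]-L_\D(c)$ and to $L_i(c)-\E[\ell_c|H=h_i]$. With probability at least $1-3p_1$, we obtain
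\[
\tilde L_i(c)\ge L_\D(c)-\eps_1,\qquad
\eps_1=\sqrt{\frac{\vb}{p_1}}+\min\Big\{\frac{5\ln(2/p_1)}{n},\sqrt{\frac{\vw}{np_1}}\Big\}.
\]
This fails for at least half of the raters with probability at most $(12p_1)^{m/2}=e^{-g}$. So, with probability at least $1-\delta/2$, the median of the $\tilde L_i(c)$ is at least $L_\D(c)-\eps_1$ for every $c\in\C_\alpha$.

In the other direction we only need the fixed classifier $c^\circ$. Let $p_0=e^{-4}/8$. By Markov's inequality, with probability at least $1-2p_0$ we have both
\[
|L_i(c^\circ)-L_\D(c^\circ)|^2\le(\vb+\vw/n)/p_0\qquad\text{and}\qquad V_i(c^\circ)\le\vw/p_0.
\]
This fails for at least half of the raters with probability at most $(8p_0)^{m/2}=e^{-2m}\le\delta/2$. Since $\tau\ge1$, we have $\ln(2/p_1)\le6\tau$ and $1/p_1\le\kappa$. The median of the $\tilde L_i(c^\circ)$ is then at most $L_\D(c^\circ)+C(\sqrt{\vb}+\sqrt{\tau\vw/n})$. The result follows because $\check c$ minimises the median.
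\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}(i)]
Take $\alpha=0$ and $\lambda=16\tau$, so that $\kappa_\lambda=\kappa$. The excess loss never exceeds one, so we may assume $\Psi(\lambda)<1$. If $\tau\le1$, Proposition~\ref{prop:main} bounds $\Ex(\hat c)$ by $C(\Psi_1+\Psi_2)$.

If $\tau>1$, then $\Psi_1<1<\lambda$, so $\Psi_1=\sqrt{\kappa\vb}$. When $\kappa/n\le\sqrt{\lambda\vw/n}$, Proposition~\ref{prop:main} bounds $\Ex(\hat c)$ by $C(\Psi_1+\Psi_3)$. Otherwise Proposition~\ref{prop:few} bounds $\Ex(\check c)$ by $C(\Psi_1+\Psi_2+\Psi_3)$.
\end{proof}

\subsection{Proof of the lower bound}

Our instances hide one informative classifier among $N-1$ others whose predictions are independent of the label.

\paragraph{The instances.} A \emph{type} $T$ is a finitely supported distribution on $[-\frac12,\frac12]$. Its \emph{gain} is $G(T)=\E_{t\sim T}\ln(1+t)$, and $T^-$ is the law of $-t$ for $t\sim T$. A \emph{profile} $Q$ is a finitely supported distribution over types. We write $Q^{(n)}$ for the law of $n$ independent draws from a single type $T\sim Q$.

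Fix profiles $Q_0,Q_1$ and an index $\theta\in\{1,\dots,N\}$. A random user has independent types $T_1,\dots,T_N$, with $T_\theta\sim Q_1$ and $T_j\sim Q_0$ for $j\ne\theta$. To generate an example, the user independently draws $t_j\sim T_j$ for every $j$ and a uniform sign $\zeta$. The comparison encodes the vector $k=\zeta t$, and the label is $z=(1+\zeta)/2$. The classifiers are
\[
c_j(h,k)=\frac{1+k_j}2\in\Big[\frac14,\frac34\Big],\qquad\text{so that}\qquad \ell_{c_j}=\frac{\ln2-\ln(1+t_j)}{\Lambda}.
\]
If $c_j$ has profile $Q$, its variance between raters is $\Lambda^{-2}\V_{T\sim Q}(G(T))$. Its variance within raters is $\Lambda^{-2}\E_{T\sim Q}\V_{t\sim T}(\ln(1+t))$. Since $|\ln(1+t)|\le\Lambda|t|$, both are at most $\E_{t\sim Q^{(1)}}t^2$.

The learner sees the identities of users, so we must make these uninformative. Let $H$ be uniform on $\{1,\dots,M\}\times[0,1)$. Let $\Pi_\theta$ map the uniform distribution on $[0,1)$ to the law of $(T_1,\dots,T_N)$ above. For $\omega\in[0,1)^M$, give user $(i,o)$ the types $\Pi_\theta(o+\omega_i\bmod1)$, and call the resulting distribution $\D_{\theta,\omega}$. For every $\omega$, the types of a random user have exactly the required law.

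\begin{lemma}
\label{lem:hidden}
Let $N\ge2^{16}$ and $\gamma=\E_{T\sim Q_1}G(T)$. Suppose that $Q_0^{(1)}$ is symmetric about zero and that
\[
\gamma\ge N^{-1/8},\qquad \chi^2(Q_1^{(1)}\|Q_0^{(1)})\le N^{1/8},\qquad m\,\KL(Q_1^{(n)}\|Q_0^{(n)})\le\tfrac18\ln N.
\]
If $M$ is large enough in terms of $m$ and $\gamma$, then every learner has, under some $\D_{\theta,\omega}$, excess loss larger than $\gamma/(4\Lambda)$ with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Let $f$ be the output and $\varphi=2f-1\in[-1,1]$. The probability that $f$ assigns to the label is $(1+\zeta\varphi)/2$. Since $\ln(1+x)\le x$ and $\Lambda\ge1+\ln2$, we have $\Lambda\ell_f\ge\ln2-\zeta\varphi$, whether or not the cap is active. Hence
\begin{equation}
\label{eq:corr}
\Lambda\,\Ex(f)\ge\Lambda\big(L_\D(f)-L_\D(c_\theta)\big)\ge\gamma-\E[\zeta\varphi(H,K)].
\end{equation}

We first show that one output can do well for only a few values of $\theta$. Let $\bar\varphi(k)$ be the average of $\varphi(h,k)$ over uniform $h$. Let $P_j$ be the law of $(t,\zeta)$ for one example when $\theta=j$, and let $P_0$ be its law when all types are drawn from $Q_0$. Define
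\[
I=\big\{j:\E_{P_j}[\zeta\bar\varphi(\zeta t)]\ge\gamma/2\big\}.
\]
Under $P_0$, symmetry makes $\zeta t$ independent of $\zeta$, so $\E_{P_0}[\zeta\bar\varphi]=0$. With $\psi=dQ_1^{(1)}/dQ_0^{(1)}$, it follows that $\E_{P_j}[\zeta\bar\varphi]=\E_{P_0}[(\psi(t_j)-1)\zeta\bar\varphi]$. The functions $\psi(t_j)-1$ are orthogonal in $L^2(P_0)$, and their squared norms are at most $N^{1/8}$. Bessel's inequality gives $|I|\gamma^2/4\le N^{1/8}$. Thus $|I|\le4N^{3/8}\le\sqrt N$.

Now draw $\theta$ and $\omega$ uniformly. With probability at least $1-m^2/M$, the $m$ raters have distinct first coordinates. Condition on this event. Given $\theta$, the type vectors of the raters are then independent of each other and of the identities. Compare the law of the sample with the reference law in which all types come from $Q_0$. The two differ only in coordinate $\theta$ of $t$, so their divergence is $m\,\KL(Q_1^{(n)}\|Q_0^{(n)})$. Under the reference law $I$ is independent of $\theta$, so $\theta\in I$ with probability at most $N^{-1/2}$. The data-processing inequality, applied as in the proof of Fano's inequality, gives
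\[
\tfrac18\ln N\ge\Prob(\theta\in I)\ln\sqrt N-\ln2.
\]
Hence $\Prob(\theta\in I)\le3/8$.

Finally, condition also on $\theta$, the sample and $f$. The quantity $\E[\zeta\varphi(H,K)]$ is an average of $M$ terms in $[-1,1]$, of which the $i$-th depends on $\omega$ only through $\omega_i$. If all the $\omega_i$ were uniform, the expectation of this average would be $\E_{P_\theta}[\zeta\bar\varphi]$. The $M-m$ shifts that belong to no rater are indeed still independent and uniform. So the average differs from $\E_{P_\theta}[\zeta\bar\varphi]$ by at most $2m/M$ plus a centred variable of variance at most $1/M$.

Choose $M$ so large that this difference reaches $\gamma/4$ with probability at most $1/16$, and that $m^2/M\le1/32$. Then $\E[\zeta\varphi(H,K)]<3\gamma/4$ with probability at least $1-\frac38-\frac1{16}-\frac1{32}>\frac12$. The same holds for some fixed $(\theta,\omega)$, and~\eqref{eq:corr} completes the proof.
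\end{proof}

\paragraph{A symmetric profile.} For a type $R$ and $q\in(0,\frac12]$, define
\[
R^\circ=\frac{(1-2q)\delta_0+qR^-}{1-q},
\]
where $\delta_t$ is the point mass at $t$. Let $Q[R,q]$ be the profile that selects $R$ with probability $q$ and $R^\circ$ otherwise. Its marginal $qR+qR^-+(1-2q)\delta_0$ is symmetric, and its variance within raters is at most $2q\E_Rt^2$. Its variance between raters is zero provided that
\begin{equation}
\label{eq:balance}
(1-q)G(R)=qG(R^-).
\end{equation}
Moreover, $Q[R,q]^{(n)}\ge qR^{\otimes n}$. Hence every type $T^\star$ satisfies
\begin{equation}
\label{eq:chi}
1+\chi^2\big((T^\star)^{\otimes n}\,\|\,Q[R,q]^{(n)}\big)\le q^{-1}\big(1+\chi^2(T^\star\|R)\big)^n.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}(ii)]
Let $\lambda=\ln N/(16m)$. For each $i\in\{1,2,3\}$ with $\Psi_i>0$, we construct profiles that satisfy the variance bounds, have $Q_0^{(1)}$ symmetric, and obey
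\begin{equation}
\label{eq:goal}
1+\chi^2(Q_1^{(n)}\|Q_0^{(n)})\le e^{2\lambda},\qquad \gamma\ge\min\{1,\Psi_i\}/22.
\end{equation}
This suffices. The largest term gives $\gamma\ge\Psi(\lambda)/66=4\Lambda\eps\ge N^{-1/8}$, and $N\ge\eps^{-8}\ge2^{16}$. The two divergence conditions of Lemma~\ref{lem:hidden} follow from~\eqref{eq:goal}, data processing, and $\KL\le\ln(1+\chi^2)$.

\emph{Case 1: the term $\Psi_1$.} Set $r=1-e^{-\lambda}$, $w=r(1-r)$ and $\beta=\min\{\frac12,\sqrt{\vb/w}\}$. The profile $Q_1$ selects $\delta_\beta$ with probability $r$, and $\delta_0$ otherwise. The profile $Q_0$ selects each of $\delta_\beta$ and $\delta_{-\beta}$ with probability $w/2$, and $\delta_0$ otherwise. In both profiles the variance within raters is zero, and the variance between raters is at most $w\beta^2\le\vb$. Since $r/(1-r)=\kappa_\lambda$,
\[
1+\chi^2(Q_1^{(n)}\|Q_0^{(n)})=\frac{(1-r)^2}{1-w}+\frac{2r^2}{w}\le1+2\kappa_\lambda\le e^{2\lambda}.
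\]
Using $r\ge\frac12\min\{1,\lambda\}$, we get
\[
\gamma\ge r\beta/2=\min\{r/4,\sqrt{\kappa_\lambda\vb}/2\}\ge\min\{1,\Psi_1\}/8.
\]

\emph{Case 2: the terms $\Psi_2$ and $\Psi_3$ for $\lambda\le1$.} Take the profiles of Case~1 with $\lambda/n$ and $\vw$ in place of $\lambda$ and $\vb$. Replace each of them by the single type given by its marginal. The variance between raters is now zero, and the variance within raters is at most $\vw$. The draws are independent, so $1+\chi^2\le(e^{2\lambda/n})^n$. Since $\kappa_\lambda\le2\lambda$,
\[
\gamma\ge\tfrac18\min\{\lambda/n,\sqrt{\lambda\vw/n}\}\ge\max\{\Psi_2,\Psi_3\}/16.
\]

In the remaining cases $\lambda>1$. Put $q=e^{-\lambda}$ and $x=\min\{1,\lambda/n\}$, and note that $x/q\ge\kappa_\lambda/n$. We take $Q_0=Q[R,q]$, with $R$ satisfying~\eqref{eq:balance}, and let $Q_1$ consist of a single type $T^\star$. The variance between raters is then zero in both profiles. By~\eqref{eq:chi}, the first part of~\eqref{eq:goal} holds whenever $\chi^2(T^\star\|R)\le x$.

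\emph{Case 3: the term $\Psi_2$ for $\lambda>1$.} Set $\beta=\frac12\min\{1,\sqrt{\vw/(qx)}\}$ and $b=x\beta/3$. Let $T^\star=\delta_b$ and $R=(1-\pi)\delta_b+\pi\delta_{-\beta}$. Condition~\eqref{eq:balance} says that $\E_RF=0$ for
\[
F(t)=(1-q)\ln(1+t)-q\ln(1-t).
\]
We have $F(0)=0$, and $F'\in[\frac23,2]$ on $[-\frac12,\frac12]$. So the condition holds for the $\pi\in(0,1)$ with
\[
\frac{\pi}{1-\pi}=\frac{F(b)}{|F(-\beta)|}\le\frac{3b}{\beta}=x.
\]
Thus $\chi^2(T^\star\|R)=\pi/(1-\pi)\le x$. The variance within raters is zero for $Q_1$. For $Q_0$ it is at most $2q(b^2+\pi\beta^2)\le4qx\beta^2\le\vw$. Finally,
\[
\gamma\ge b/2=\tfrac1{12}\min\{x,\sqrt{x\vw/q}\}\ge\min\{1,\Psi_2\}/12.
\]

\emph{Case 4: the term $\Psi_3$ for $\lambda>1$.} If $\lambda>n$, then $\min\{1,\Psi_3\}\le\min\{1,\Psi_2\}$ and Case~3 applies. So assume $x=\lambda/n$. Set
\[
y=\sqrt x/2,\qquad \beta=\min\{\tfrac12,\sqrt{\vw},3y/(8q)\}.
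\]
Let $T_\sigma$ be the type that gives probability $(1\pm\sigma)/2$ to $\pm\beta$. Then
\begin{equation}
\label{eq:twopoint}
G(T_\sigma)=-l/2+\sigma\eta,\qquad\text{where}\quad l=-\ln(1-\beta^2)\le\tfrac43\beta^2,\quad \eta=\operatorname{artanh}\beta\ge\beta.
\end{equation}
Take $\sigma=(1-2q)l/(2\eta)\in[0,\frac13]$, $R=T_\sigma$ and $T^\star=T_{\sigma+y}$. By~\eqref{eq:twopoint}, condition~\eqref{eq:balance} holds and $G(R)=-ql$. We have $\chi^2(T^\star\|R)=y^2/(1-\sigma^2)\le x$. In both profiles the variance within raters is at most $\beta^2\le\vw$. Finally,
\[
\gamma=y\eta-ql\ge y\beta-\tfrac43q\beta^2\ge\frac{y\beta}2
=\min\Big\{\frac{\sqrt x}8,\frac{\sqrt{x\vw}}4,\frac{3x}{64q}\Big\}\ge\frac{\Psi_3}{22}.\qedhere
\]
\end{proof}

\subsection{Additional theoretical results}
\label{app:extra}

The same instances show that the dependence on $\rho$ in Proposition~\ref{prop:main} is nearly optimal, and that a learner must be allowed to leave the class.

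\begin{proposition}
\label{prop:extra}
Let $N\ge2^{16}$ and $\lambda=\ln N/(16m)$.
\begin{enumerate}
\item[(i)] Suppose that $\lambda\le1$, $\rho_0\in(0,1]$, and $N\ge\eps^{-8}$, where
\[
\eps=\frac{\lambda}{80\Lambda}\max\Big\{\frac{\sqrt{\rho_0}}{\ln(10/\sqrt{\rho_0})},\frac1n\Big\}.
\]
There is a class of $N$ classifiers on which every learner has, for some $\D$ with $\rho\le\rho_0$, excess loss larger than $\eps$ with probability greater than $1/2$.
\item[(ii)] Suppose that $\lambda\le n$ and $\vw\in(0,1]$. There is a class of $N$ classifiers on which every learner that outputs a member of the class has, for some $\D$ with a single user and variance at most $\vw$, excess loss at least $\sqrt{\lambda\vw/n}/(2\Lambda)$ with probability greater than $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If the maximum equals $1/n$, use Case~2 above with $\vw=1$. It has $\rho=0$ and $\gamma\ge\lambda/(8n)\ge4\Lambda\eps$, so Lemma~\ref{lem:hidden} applies. Otherwise set
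\[
b=\sqrt{\rho_0}/10,\qquad r=\lambda/\ln(1/b)\le\tfrac12,\qquad q=rb.
\]
In~\eqref{eq:twopoint} take $\beta=\frac12$, so that $l=\ln\frac43$ and $\eta=\frac12\ln3$. Let $R=T_\sigma$ with $\sigma=(b+l/2)/\eta<0.45$. Then
\[
G(R)=b,\qquad G(R^-)=-l-b\in[-\tfrac12,0],\qquad \V_R(\ln(1+t))=(1-\sigma^2)\eta^2\ge\tfrac15.
\]
Let $Q_0=Q[R,q]$. Let $Q_1$ select the same two types $R$ and $R^\circ$, but with probabilities $r$ and $1-r$. Since $G(R^\circ)=qG(R^-)/(1-q)$ and $q\le r$, we have $rb/2\le\gamma\le rb$. In particular $\gamma\ge4\Lambda\eps\ge N^{-1/8}$.

By data processing, the divergences between the two profiles are at most those between Bernoulli laws with means $r$ and $rb$. This gives
\[
\KL(Q_1^{(n)}\|Q_0^{(n)})\le r\ln(1/b)=\lambda,\qquad \chi^2(Q_1^{(1)}\|Q_0^{(1)})\le r/b\le1/\gamma\le N^{1/8}.
\]
So Lemma~\ref{lem:hidden} applies.

It remains to bound $\rho$. We have $|G(R)-G(R^\circ)|\le b+q\le2b$. A profile that gives weight $\pi$ to $R$ therefore has $\V(G(T))\le4b^2\pi$, while $\V(\ln(1+t))\ge\pi/5$. Hence $\V(\E[\ell_{c_j}|H])\le20b^2\,\V(\ell_{c_j})$ for every $j$. The coordinates are independent, so for $j\ne j'$,
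\[
\V(\E[\ell_{c_j}-\ell_{c_{j'}}|H])\le20b^2\big(\V(\ell_{c_j})+\V(\ell_{c_{j'}})\big)\le20b^2\,d(c_j,c_{j'}).
\]
Thus $\rho\le20b^2\le\rho_0$.

(ii) In~\eqref{eq:twopoint} take $\beta=\sqrt{\vw}/2$, and let $y=\sqrt{\lambda/n}$. Give the single user the type $T_y$ in coordinate $\theta$, and the type $T_0$ (that is, $\sigma=0$) in all other coordinates. Every classifier other than $c_\theta$ has excess loss $y\eta/\Lambda\ge\sqrt{\lambda\vw/n}/(2\Lambda)$. The divergence of the sample from the law with $T_0$ in all coordinates is at most $mny^2=(\ln N)/16$. By Fano's inequality, for uniform $\theta$ the learner outputs $c_\theta$ with probability at most $\frac1{16}+\ln2/\ln N\le\frac18$.
\end{proof}

\end{document}
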